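# The sector of analyticity of the central path and a full-step interior-point algorithm for $P_*(\kappa)$-LCP over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Haghighi based an interior-point algorithm for the $P_*(\kappa)$ linear complementarity problem on the function $\sqrt t/(2(1+\sqrt t))$. This function maps the slit plane conformally onto a disc, which suggests asking for the complex domain of a central path. We determine it for $P_*(\kappa)$ operators $M$ on a symmetric cone of rank $r$. The class is defined by a scaling-invariant inequality, and it contains the $P_*(\kappa)$-matrices, the Cartesian $P_*(\kappa)$ operators and some nonmonotone operators on simple cones. The central path of every strictly feasible problem extends holomorphically to the sector $|\arg\mu|<2\arcsin(1/\sigma)$, where $\sigma\le\sqrt{1+(1+4\kappa)(r-1)}$ is the largest scaled speed of a central path of $M$. In this sector the Jacobian is nonsingular and $\operatorname{Re}(x(\mu)/\sqrt\mu)$ lies in the open cone. For each $M$, no wider sector has these properties for all strictly feasible problems. It follows that the whole path is a single power series in a modified Kheirfam–Haghighi function. Truncating this series gives a full-step algorithm which, given $\kappa$ and a well-centered start, needs at most $\lceil 0.72\sqrt{(1+4\kappa)r}\,\log(r\mu^0/\epsilon)\rceil$ iterations after four centering steps. Each iteration uses two factorizations and $O(\log(r(2+\kappa)))$ back-substitutions.

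**Keywords:** interior-point methods, $P_*(\kappa)$-linear complementarity problem, central path, analytic continuation, symmetric cones

---

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra of rank $r$, and let $\Omega$ be the interior of its cone of squares. For a linear operator $M:V\to V$ and $q\in V$, the linear complementarity problem (LCP) asks for $x,s\in V$ with

$$s=Mx+q,\qquad \langle x,s\rangle=0,\qquad x,s\in\overline\Omega. \tag{1}$$

The standard LCP is the case $V=\mathbb R^n$, $r=n$. There $M$ is a $P_*(\kappa)$-matrix, for $\kappa\ge0$, if

$$z^TMz+4\kappa\sum_{i=1}^n\max\{z_i(Mz)_i,0\}\ge0\qquad\text{for all } z\in\mathbb R^n. \tag{2}$$

Kojima et al. [11] introduced this class and solved the corresponding LCPs in $O((1+\kappa)\sqrt nL)$ iterations. Luo and Xiu [13] treated the Cartesian $P_*(\kappa)$-LCP over symmetric cones, in which the coordinates in (2) are replaced by the simple factors of $V$. On a simple cone, such as the semidefinite cone, their condition reduces to monotonicity. E.-Nagy and Végh [5] studied the reduction of $\kappa$ by rescaling. Recently, Ma, Végh and Vladu [14] improved the linear dependence on $\kappa$ for the standard LCP. They reduce the gap by a constant factor in $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ Newton steps.

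Darvay [2] obtained new search directions by applying a function $\psi$ to the centering equation before linearizing it. Kheirfam and Haghighi [10] chose

$$\psi(t)=\frac{\sqrt t}{2(1+\sqrt t)} \tag{3}$$

and proved the bound $O((4+7\kappa)\sqrt n\log\frac n\epsilon)$. They proposed other transformations and symmetric cones as further topics. Illés et al. [9] later analyzed a whole class of functions $\psi$.

Another line of work uses the smoothness of the central path. Monteiro et al. [15] followed it by truncated power series in linear optimization. Stoer et al. [19] and Potra and Stoer [17] developed high-order methods for $P_*(\kappa)$-LCP. Stoer and Wechs [18] and Halická [7] proved analyticity results, including at the end point of the path. De Loera et al. [3] studied the central path of a linear program as a complex algebraic curve.

The function (3) maps $\mathbb C\setminus(-\infty,0]$ conformally onto a disc. This slit plane is the natural common domain of the central paths of $M=I$, whose coordinates are $x_i(\mu)=(\sqrt{q_i^2+4\mu}-q_i)/2$. We ask which domain, and hence which transformation, belongs to a general operator $M$. The answer depends on one real constant $\sigma=\sigma(M)$, the same constant that limits the length of a full Newton step from a $\mu$-center. For every $P_*(\kappa)$ operator, in the sense of Definition 1 below, we prove the following.

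- Every central path of a strictly feasible problem extends holomorphically to the sector $|\arg\mu|<2\arcsin(1/\sigma)$, with nonsingular Jacobian and with $\operatorname{Re}(x/\sqrt\mu)\in\Omega$ (Theorem 1). For each $M$, this is the largest angle with these properties (Theorem 2).
- On $\mathbb R^n$, $n\ge2$, the largest sector to which the central paths of all $P_*(\kappa)$-LCPs extend holomorphically has half-angle exactly $2\arcsin\big((1+(1+4\kappa)(n-1))^{-1/2}\big)$. For monotone problems this is $2\arcsin(1/\sqrt n)$.
- If the exponent $\frac12$ in (3) is replaced by $\pi/(4\arcsin(1/\sigma))$, the entire path is one convergent power series in the transformed parameter (Corollary 1).
- From a well-centered start, and in exact arithmetic, a full-step algorithm built on this series reduces the gap by a constant factor with $O(\sigma)$ factorizations, where $\sigma\le\sqrt{(1+4\kappa)r}$ (Theorem 3).

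On $\mathbb R^n$, the last bound improves the number of factorizations in [14] by the factor $\min\{\sqrt{1+\kappa},n^{5/8}\}$. If each right-hand side is counted as a separate linear system, our bound acquires a factor $O(\log(r(2+\kappa)))$.

Re-expanding a series in a new variable adapted to its domain is a classical device, and it underlies Barvinok's interpolation method [1]. Analytic continuation is also used to solve power flow equations [20]. What is new here, to our knowledge, is the domain of the central path and the complexity bound that follows from it.

Sect. 2 describes the problem class, the search directions and the algorithm. The central path is analyzed in Sect. 3 and the algorithm in Sect. 4. Sect. 5 contains examples, and Sect. 6 concludes.

## 2. A full-step algorithm based on a conformal transformation

### 2.1. Central path

We use standard facts on Jordan algebras from [6]. The identity is $e$, and $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Each $x\in V$ has a spectral decomposition $x=\sum_{j=1}^r\lambda_jc_j$ in a Jordan frame $c_1,\dots,c_r$. We put $\|x\|=(\sum_j\lambda_j^2)^{1/2}$ and $\|x\|_\infty=\max_j|\lambda_j|$, and we write $x\preceq y$ if $y-x\in\overline\Omega$. The cone $\overline\Omega$ is self-dual.

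For $w=\sum_jw_jc_j\in\Omega$, the quadratic representation $P(w)$ is self-adjoint and maps $\Omega$ onto $\Omega$. It has operator norm $\|w\|_\infty^2$ and satisfies $P(w)c_j=w_j^2c_j$. Let $G$ be the group generated by these operators. For $g\in G$ and invertible $x$,

$$(gx)^{-1}=g^{-*}x^{-1},\qquad P(gx)=gP(x)g^*, \tag{4}$$

where $g^{-*}=(g^*)^{-1}$. The derivative of $x\mapsto x^{-1}$ is $-P(x)^{-1}$. These identities remain valid in $V+iV$, to which all linear and bilinear maps are extended complex-linearly. For $a,b\in\Omega$ there is $w\in\Omega$ with $P(w)b=a$ [16]. On $\mathbb R^n$, $G$ is the group of positive diagonal matrices.

For $g\in G$, the scaled operator is $M_g:=g^*Mg$.

**Definition 1.** *We call $M$ a $P_*(\kappa)$ operator if*

$$\langle z,M_gz\rangle\ge-\kappa\|z+M_gz\|^2\qquad\text{for all } z\in V,\ g\in G. \tag{5}$$

This is the inequality of [10, Lemma 1], taken as a definition. On $\mathbb R^n$ it is equivalent to (2), because

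$$\inf_{t>0}(a/t+tb)^2=4\max\{ab,0\}\qquad(a,b\in\mathbb R). \tag{6}$$

A closely related norm characterization of (2) is [14, Theorem 1.1]. Every Cartesian $P_*(\kappa)$ operator satisfies (5), since $G$ preserves the simple factors of $V$ and $4\langle a,b\rangle\le\|a+b\|^2$ on each of them. Example 2 shows that the converse fails.

From now on $M$ is a $P_*(\kappa)$ operator, and $q$ belongs to the open convex set

$$\mathcal Q:=\{s-Mx:\ x,s\in\Omega\}$$

of strictly feasible right-hand sides. For $\mu>0$, the $\mu$-center $(x(\mu),s(\mu))$ is the solution of

$$s=Mx+q,\qquad s=\mu x^{-1},\qquad x\in\Omega. \tag{7}$$

Its existence and uniqueness are part of Theorem 1. The $\mu$-centers form the central path.

### 2.2. New search directions

By (5), $z+M_gz=0$ implies $z=0$. Hence, for all $g\in G$ and $p\in V$, the system

$$d_s=M_gd_x,\qquad d_x+d_s=p \tag{8}$$

has a unique solution. For $p=e$, this solution is the scaled tangent of the central path through $(ge,g^{-*}e)$. We define

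$$\sigma=\sigma(M):=\sup\big\{\|d_x-d_s\|_\infty:\ g\in G,\ (d_x,d_s)\text{ solves (8) with } p=e\big\}. \tag{9}$$

A full Newton step from a $\mu$-center towards the $(1-\theta)\mu$-center produces the scaled pair $(e-\theta d_x,e-\theta d_s)$. All such steps stay in the closed cone if and only if $\theta\le2/(1+\sigma)$.

Lemma 1 below shows that $1\le\sigma<\infty$. We put

$$\Theta:=2\arcsin\frac1\sigma,\qquad \gamma(M):=\frac{\pi}{2\Theta},\qquad\text{so that}\qquad\frac12\le\gamma(M)\le\frac{\pi\sigma}4. \tag{10}$$

For $\gamma\ge\gamma(M)$, consider the transformation

$$\psi_\gamma(t):=\frac{t^\gamma}{2(1+t^\gamma)},$$

which is (3) when $\gamma=\frac12$. We apply it to the barrier parameter. The variable $\zeta=4\psi_\gamma(t)-1$ maps the sector $|\arg t|<\pi/(2\gamma)$ conformally onto the unit disc, with inverse

$$t=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{1/\gamma}=\sum_{k\ge0}\nu_k\zeta^k. \tag{11}$$

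Here $\nu_0=1$, $\nu_1=2/\gamma$ and $(k+1)\nu_{k+1}=\frac2\gamma\nu_k+(k-1)\nu_{k-1}$.

Let $x\in\Omega$, $s=Mx+q$ and $\mu>0$. Define

$$g:=\frac{P(x^{1/2})}{\sqrt\mu},\qquad h:=\frac{P(x^{1/2})s}{\mu}-e,\qquad\delta(x,s;\mu):=\|h\|. \tag{12}$$

Then $g=g^*\in G$, $x=\sqrt\mu\,ge$ and $s=\sqrt\mu\,g^{-1}(e+h)$. On $\mathbb R^n$, $\delta$ is the proximity measure of [10]. By (4), for any $g\in G$, $y\in\Omega$ and $z\in V$,

$$\delta(\sqrt\mu\,gy,\sqrt\mu\,g^{-*}z;\mu)=\|P(y^{1/2})z-e\|. \tag{13}$$

With $g$ as in (12), the full step along a pair $(d_x,d_s)$ with $d_s=M_gd_x$ is

$$x^+:=x+\sqrt\mu\,gd_x,\qquad s^+:=s+\sqrt\mu\,g^{-1}d_s. \tag{14}$$

It preserves the equation $s=Mx+q$. We use two kinds of steps.

The *centering step* takes $(d_x,d_s)$ from (8) with $p=-h$. This is Newton's step for the equation $\mu x^{-1}=Mx+q$, which is also used in [14].

The *series step* has parameters $R\ge3$ and $m\in\mathbb N$. For $k=1,2,\dots$, let $(d_x^k,d_s^k)$ solve (8) with

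$$p=\nu_ke-\sum_{j=1}^{k-1}d_x^j\circ d_s^{k-j}. \tag{15}$$

All these systems share the operator $I+M_g$. The direction of the step is

$$(d_x,d_s):=\sum_{k=1}^m(-\rho)^k(d_x^k,d_s^k),\qquad\rho:=\frac{R-1}{R+1}. \tag{16}$$

By (11), the point $\zeta=-\rho$ corresponds to multiplying $\mu$ by $R^{-1/\gamma}$.

### 2.3. Generic algorithm

---

**Conformal full-step algorithm for $P_*(\kappa)$-LCP**

**Input:** accuracy $\epsilon>0$; exponent $\gamma\ge\gamma(M)$; parameter $R\ge3$;
  order $m=\lceil R\log(16R^7(1+2\kappa)\sqrt r)\rceil$;
  a strictly feasible pair $(x^0,s^0)$ and $\mu^0>0$ with $\delta(x^0,s^0;\mu^0)\le\frac1{2(1+2\kappa)}$.

**begin**
  $x:=x^0$, $s:=s^0$, $\mu:=\mu^0$;
  take $\lceil\log_2\log_2(16R^4)\rceil$ centering steps;
  **while** $r\mu>\epsilon$ **do**
    take a series step;
    $\mu:=R^{-1/\gamma}\mu$;
    take a centering step;
  **end**
**end**

---

## 3. Analysis of the central path

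We first bound $\sigma$ in terms of $\kappa$ and $r$.

**Lemma 1.** $1\le\sigma^2\le1+(1+4\kappa)(r-1)$.

*Proof.* For $g=tI$ and $t\to0$, the solution of (8) with $p=e$ tends to $(e,0)$. Hence $\sigma\ge1$.

For arbitrary $g$, write this solution as $d_x=\sum_ja_jc_j$ and $d_s=\sum_jb_jc_j$, where $a_j+b_j=1$. For $t_1,\dots,t_r>0$, put $w=\sum_j\sqrt{t_j}\,c_j$. Then

$$M_{gP(w)}\sum_j\frac{a_j}{t_j}c_j=\sum_jt_jb_jc_j. \tag{17}$$

Apply (5) to this pair and minimize over the $t_j$ using (6). This gives

$$\sum_ja_jb_j+4\kappa\sum_j\max\{a_jb_j,0\}\ge0.$$

Since $a_jb_j\le\frac14$ for all $j$, we obtain $-4a_kb_k\le(1+4\kappa)(r-1)$ for each $k$. The claim follows from $(a_k-b_k)^2=1-4a_kb_k$. □

The usual level set estimate for $P_*(\kappa)$-matrices remains valid under (5).

**Lemma 2.** *If $(x,s)$ and $(x',s')$ are strictly feasible for the same $q$, then*

$$\langle x,s'\rangle+\langle x',s\rangle\le(1+4\kappa)\big(\langle x,s\rangle+\langle x',s'\rangle\big).$$

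*Proof.* Choose $w\in\Omega$ with $P(w)(s+s')=x+x'$, and let $g=P(w^{1/2})$. Put $u=g^{-1}x$, $u'=g^{-1}x'$, $v=gs$ and $v'=gs'$. These points lie in $\Omega$, and $u-v'=v-u'$. For $z=u-u'$ we have $M_gz=v-v'$, so

$$\|z+M_gz\|^2=4\langle u-v',v-u'\rangle\le4\big(\langle x,s\rangle+\langle x',s'\rangle\big).$$

Since $\langle z,M_gz\rangle=\langle x-x',s-s'\rangle$, the result follows from (5). □

We now let $\mu$ be complex. For $0<\Theta'\le\pi$, define the sector and the tube

$$\Sigma(\Theta'):=\{\mu\ne0:|\arg\mu|<\Theta'\},\qquad T:=\Omega+iV.$$

We write $\sqrt\mu=|\mu|^{1/2}\mathrm e^{i\varphi}$ with $|\varphi|<\pi/2$. With $x=\sqrt\mu\,y$ and $s=\sqrt\mu\,y^{-1}$, system (7) becomes

$$\Phi(y;\mu,q):=y^{-1}-My-\frac q{\sqrt\mu}=0. \tag{18}$$

The Jacobian of $\Phi$ with respect to $y$ is $-(P(y)^{-1}+M)$.

Every $y\in T$ has a representation

$$y=g\sum_j\mathrm e^{i\alpha_j}c_j,\qquad y^{-1}=g^{-*}\sum_j\mathrm e^{-i\alpha_j}c_j,\qquad g\in G,\quad|\alpha_j|<\frac\pi2. \tag{19}$$

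Indeed, if $y=u+iv$, write $P(u^{-1/2})v=\sum_j(\tan\alpha_j)c_j$ and take $g=P(u^{1/2})P\big(\sum_j(\cos\alpha_j)^{-1/2}c_j\big)$. In particular, $y$ is invertible and $y^{-1}\in T$.

The next lemma is the key step. It shows that the imaginary part of a complex center is, up to a scalar factor, the tangent of some real central path.

**Lemma 3.** *Let $q\in V$ and $\mu\in\Sigma(\pi)$, and let $y\in T$ solve (18). Then the angles in (19) satisfy*

$$|\sin\alpha_j|\le\sigma|\sin\varphi|,\qquad j=1,\dots,r.$$

*Proof.* Since $M$ and $q$ are real, $\operatorname{Im}s=M\operatorname{Im}x$. By (19), this reads

$$M_g\sum_j\sin(\varphi+\alpha_j)c_j=\sum_j\sin(\varphi-\alpha_j)c_j. \tag{20}$$

If $\varphi=0$, then $\sum_j(\sin\alpha_j)c_j$ lies in the kernel of $I+M_g$, so all $\alpha_j$ vanish.

Let $\varphi\ne0$, and put

$$a_j:=\frac{\sin(\varphi+\alpha_j)}{2\sin\varphi},\qquad b_j:=\frac{\sin(\varphi-\alpha_j)}{2\sin\varphi}.$$

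Then

$$a_j+b_j=\cos\alpha_j\in(0,1],\qquad1-4a_jb_j=\frac{\sin^2\alpha_j}{\sin^2\varphi}.$$

At least one of $a_j,b_j$ is positive, so $t\mapsto a_j/t+tb_j$ is unbounded above on $(0,\infty)$. Its value at $t=1$ is at most $1$. Hence $a_j/t_j+t_jb_j=1$ for some $t_j>0$.

By (20), identity (17) holds for these $a_j,b_j,t_j$. Thus the pair in (17) solves (8) for the scaling $gP(w)$ and $p=e$. Definition (9) now gives

$$\sigma^2\ge\Big(\frac{a_j}{t_j}-t_jb_j\Big)^2=1-4a_jb_j=\frac{\sin^2\alpha_j}{\sin^2\varphi}.\qquad\square$$

The real part of a complex center yields a real feasible point. This prevents the solutions from escaping.

**Lemma 4.** *If $(\mu,q)$ ranges over a compact subset of $\Sigma(\Theta)\times\mathcal Q$, then all solutions $y\in T$ of (18) lie in a compact subset of $T$.*

*Proof.* In $\Sigma(\Theta)$ we have $\sigma|\sin\varphi|<1$. By Lemma 3 and compactness, there is $c>0$ with $\cos\alpha_j\ge c$ for all solutions under consideration.

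Taking real parts in (18) shows that

$$(u,v):=\frac{|\mu|^{1/2}}{\cos\varphi}\big(\operatorname{Re}y,\ \operatorname{Re}(y^{-1})\big)\in\Omega\times\Omega\qquad\text{satisfies}\qquad v=Mu+q. \tag{21}$$

By (19), $\langle u,v\rangle\le r|\mu|/\cos^2\varphi$. Near a point $q'=s'-Mx'$ with $x',s'\in\Omega$, the pair $(x',s'+q-q')$ is strictly feasible for $q$. Lemma 2, applied with this pair, bounds $u$ and $v$ locally uniformly in $(\mu,q)$. Hence $\operatorname{Re}y$ and $\operatorname{Re}(y^{-1})$ are bounded.

Finally, (19) gives

$$\pm\operatorname{Im}y\preceq c^{-1}\operatorname{Re}y,\qquad(\operatorname{Re}y)^{-1}\preceq c^{-2}\operatorname{Re}(y^{-1}).$$

So $y$ is bounded, and $\operatorname{Re}y$ stays away from the boundary of $\Omega$. □

We use the following standard facts about the Brouwer degree [12]. Let $U\subset\mathbb C^N$ be bounded and open. Let $F$ be a holomorphic map from a neighborhood of $\overline U$ to $\mathbb C^N$, with no zero on $\partial U$. Then $F$ has finitely many zeros in $U$, and $\deg(F,U,0)$ is the sum of their multiplicities. Each multiplicity is a positive integer, and it equals one exactly when the Jacobian at that zero is nonsingular. The degree is invariant under homotopies without zeros on $\partial U$.

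**Theorem 1.** *Let $M$ be a $P_*(\kappa)$ operator and $\Theta=2\arcsin(1/\sigma(M))$. For every $q\in\mathcal Q$ and $\mu\in\Sigma(\Theta)$, equation (18) has exactly one solution $y(\mu,q)$ in $T$, and $P(y)^{-1}+M$ is nonsingular there. The solution is holomorphic in $\mu$ and real for $\mu>0$. In particular, the central path exists, is unique, and extends holomorphically to $\Sigma(\Theta)$.*

*Proof.* Join $(\mu,q)$ to $(1,e-Me)$ by a path in the connected set $\Sigma(\Theta)\times\mathcal Q$. By Lemma 4, there is a bounded open set $U$, with $\overline U\subset T$, which contains all zeros in $T$ of $\Phi$ for all parameters on the path. The degree of $\Phi$ on $U$ is therefore constant along the path.

We compute it at $(1,e-Me)$. By Lemma 3, any zero $y\in T$ is real, and it satisfies $M(y-e)=y^{-1}-e$. Put $g=P(y^{1/4})$ and $z=g^{-1}(y-e)=y^{1/2}-y^{-1/2}$. Then $M_gz=-z$, so $z=0$ and $y=e$. The Jacobian at $e$ is $-(I+M)$, which is nonsingular. Thus the degree is one.

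It follows that $\Phi(\cdot\,;\mu,q)$ has exactly one zero in $T$, and that the Jacobian at this zero is nonsingular. The implicit function theorem and uniqueness give holomorphy in $\mu$. For $\mu>0$ the zero is real by Lemma 3. □

If $\sigma=1$, the sector is the whole slit plane. In all other cases, reversing the construction of Lemma 3 shows that the angle cannot be increased.

**Theorem 2.** *Let $M$ be a $P_*(\kappa)$ operator and $\Theta<\Theta'\le\pi$.*

*(i) For some $q\in\mathcal Q$, the map $y(\cdot,q)$ has no holomorphic extension to $\Sigma(\Theta')$ with values in $T$ and with $P(y)^{-1}+M$ nonsingular throughout.*

*(ii) If $\mathcal Q=V$, as for every $P$-matrix on $\mathbb R^n$, then (i) holds with "values in $T$" replaced by "invertible values".*

*Proof.* Suppose that for every $q\in\mathcal Q$ there is an extension to $\Sigma(\Theta')$ with invertible values and nonsingular Jacobian. By the identity theorem, it solves (18).

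We first note that $y(\mu,q)$ is then jointly real-analytic on $\Sigma(\Theta')\times\mathcal Q$. Fix $(\mu_1,q_1)$ and a compact arc from $1$ to $\mu_1$ in $\Sigma(\Theta')$. The implicit function theorem, applied along the arc, gives an analytic solution $\tilde y(\mu,q)$ of (18) with $\tilde y(\cdot,q_1)=y(\cdot,q_1)$. It is defined for $\mu$ in a connected neighborhood $W$ of the arc and for $q$ near $q_1$. For $\mu$ near $1$ it lies in $T$, so it equals $y(\mu,q)$ by Theorem 1. The identity theorem extends this equality to all $\mu\in W$.

Next we construct a curve of solutions. Since $\Theta<\Theta'\le\pi$, we can choose $g\in G$ such that the solution of (8) with $p=e$ satisfies

$$d_x-d_s=\sum_j\omega_jc_j,\qquad\sigma':=\max_j|\omega_j|>1,\qquad2\arcsin\frac1{\sigma'}<\Theta'.$$

For $\eta\in[0,\pi]$, define

$$\varphi:=\arcsin\frac{\sin\eta}{\sigma'},\qquad\alpha_j:=\begin{cases}\operatorname{sign}(\omega_j)\,\eta,&|\omega_j|=\sigma',\\ \arcsin(\omega_j\sin\varphi),&|\omega_j|<\sigma'.\end{cases}$$

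These functions are analytic in $\eta$, and $\sin\alpha_j=\omega_j\sin\varphi$ for all $j$. Put $A_j^\pm:=\cos\alpha_j\pm\omega_j\cos\varphi$. Then

$$\sin(\varphi\pm\alpha_j)=A_j^\pm\sin\varphi,\qquad A_j^+A_j^-=1-\omega_j^2.$$

We have $\cos\alpha_j+|\omega_j|\cos\varphi>0$. This is clear if $|\omega_j|<\sigma'$, and otherwise it follows from $\sigma'^2\cos^2\varphi=\sigma'^2-\sin^2\eta>\cos^2\eta$. Hence

$$t_j:=\begin{cases}(1+\omega_j)/A_j^+,&\omega_j\ge0,\\ A_j^-/(1-\omega_j),&\omega_j<0\end{cases}$$

is positive and analytic in $\eta$. In both cases, $t_jA_j^+=1+\omega_j$ and $A_j^-/t_j=1-\omega_j$. Let

$$Y(\eta):=g\sum_jt_j\mathrm e^{i\alpha_j}c_j,\qquad\mu(\eta):=\mathrm e^{2i\varphi}\in\Sigma(\Theta'),\qquad q(\eta):=\mathrm e^{i\varphi}(Y^{-1}-MY).$$

The identities above give

$$\operatorname{Im}(\mathrm e^{i\varphi}Y)=2\sin\varphi\;gd_x,\qquad\operatorname{Im}(\mathrm e^{i\varphi}Y^{-1})=2\sin\varphi\;g^{-*}d_s.$$

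Since $g^{-*}d_s=Mgd_x$, the vector $q(\eta)$ is real. By construction, $Y(\eta)$ solves (18) for $(\mu(\eta),q(\eta))$. For $\eta<\pi/2$ we have $Y(\eta)\in T$, and then $q(\eta)\in\mathcal Q$ by (21). For small $\eta$, Theorem 1 yields

$$Y(\eta)=y(\mu(\eta),q(\eta)). \tag{22}$$

By analyticity, (22) holds on $[0,\pi/2)$. If $\mathcal Q=V$, it holds on $[0,\pi]$.

For (ii), take $\eta=\pi$. Then $\mu(\pi)=1$, so the right-hand side of (22) lies in $\Omega$. But $g^{-1}Y(\pi)$ has a negative eigenvalue, a contradiction.

For (i), suppose in addition that all extensions take values in $T$. Fix $\eta\in(0,\pi/2)$ and $k$ with $|\omega_k|=\sigma'$. The function $f(\mu)=\langle c_k,g^{-1}y(\mu,q(\eta))\rangle$ has positive real part on $\Sigma(\Theta')$ and is real for $\mu>0$. So $\arg f$ is harmonic, is bounded by $\pi/2$ in absolute value, and vanishes on the positive axis. The maximum principle for bounded harmonic functions on the strip $0<\operatorname{Im}\log\mu<\Theta'$ gives

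$$|\arg f(\mu)|\le\frac\pi2\cdot\frac{\arg\mu}{\Theta'}.$$

At $\mu=\mu(\eta)$ the left-hand side equals $\eta$, by (22). Letting $\eta\to\pi/2$ gives $\Theta'\le2\arcsin(1/\sigma')$, a contradiction. □

In the variable $\psi_\gamma$, Theorem 1 turns the whole path into one series with universal coefficient bounds.

**Corollary 1.** *Let $M$ be a $P_*(\kappa)$ operator, $q\in\mathcal Q$, $\mu^0>0$ and $\gamma\ge\gamma(M)$. Put $\zeta=4\psi_\gamma(\mu/\mu^0)-1$. Then there are $x_k,s_k\in V$ such that*

$$x(\mu)=\sum_{k\ge0}x_k\zeta^k,\qquad s(\mu)=\sum_{k\ge0}s_k\zeta^k\qquad\text{for all }\mu>0,$$

*where $\pm x_k\preceq4kx_0$ and $\pm s_k\preceq4ks_0$ for $k\ge1$. Moreover, for $0<\mu\le\mu^0$,*

$$\Big(\frac{\mu}{\mu^0}\Big)^{\gamma}y(\mu^0,q)\preceq y(\mu,q)\preceq\Big(\frac{\mu^0}{\mu}\Big)^{\gamma}y(\mu^0,q). \tag{23}$$

*Proof.* The unit disc corresponds to $\Sigma(\pi/(2\gamma))\subseteq\Sigma(\Theta)$. Hence $x$ and $s$ are holomorphic on the disc, and they are real on its real diameter.

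By Carathéodory's lemma [4], a holomorphic function $f$ on the disc with $\operatorname{Re}f>0$ and $f(0)$ real has all Taylor coefficients of order $k\ge1$ bounded by $2f(0)$ in modulus. This applies to $\sqrt\mu$, and to $\langle c,y\rangle$ for every nonzero $c\in\overline\Omega$. Multiplying the two series gives

$$|\langle c,x_k\rangle|\le\big(2+4(k-1)+2\big)\langle c,x_0\rangle=4k\langle c,x_0\rangle.$$

Self-duality yields the bound on $x_k$. The same argument applies to $s$, because $y^{-1}\in T$. Finally, (23) is Harnack's inequality for $\operatorname{Re}\langle c,y\rangle$, combined with (11). □

## 4. Analysis of the algorithm

We start with the centering step.

**Lemma 5.** *Let $x\in\Omega$, $s=Mx+q$ and $\delta:=\delta(x,s;\mu)$, with $(1+2\kappa)\delta^2<1$. Then the centering step is strictly feasible, and*

$$\delta(x^+,s^+;\mu)\le(1+2\kappa)\delta^2,\qquad\langle x^+,s^+\rangle\le r\mu.$$

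*Proof.* By (5),

$$\|d_x\|^2+\|d_s\|^2=\delta^2-2\langle d_x,d_s\rangle\le(1+2\kappa)\delta^2<1.$$

Since $d_x+d_s=-h$, we have $x^+=\sqrt\mu\,g(e+d_x)$ and $s^+=\sqrt\mu\,g^{-1}(e-d_x)$. Both lie in $\Omega$. By (13), $\delta(x^+,s^+;\mu)=\|d_x\circ d_x\|\le\|d_x\|^2$. Also, $\langle x^+,s^+\rangle=\mu(r-\|d_x\|^2)$. □

For the series step, put

$$\tau:=\frac1{16R^4(1+2\kappa)},\qquad\nu:=R^{-1/\gamma}.$$

Since $\gamma\ge\frac12$, we have $\sqrt\nu\ge1/R$.

**Lemma 6.** *Let $x\in\Omega$, $s=Mx+q$ and $\delta(x,s;\mu)\le\tau$. After a series step, $x^+\in\Omega$ and*

$$\delta(x^+,s^+;\nu\mu)\le4R^2\tau.$$

*Proof.* Let $g$ and $h$ be as in (12). The operator $M_g$ satisfies (5), and $\sigma(M_g)=\sigma(M)$. The LCP with data $(M_g,e-M_ge)$ has a central path $(\bar x(t),\bar s(t))$ with $\bar x(1)=\bar s(1)=e$.

Expand this path as in Corollary 1, with $\mu^0=1$. Compare coefficients in the feasibility equation and in $\bar x\circ\bar s=te$, using (11). The coefficient of order $k\ge1$ solves (8) with the right-hand side (15), so it equals $(d_x^k,d_s^k)$. Therefore

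$$\|d_x^k\|_\infty\le4k,\qquad\|d_s^k\|_\infty\le4k.$$

We have $1-\rho=2/(R+1)$ and $\rho\le\mathrm e^{-2/R}$. Moreover, $u\mathrm e^{-u/R}\le R/\mathrm e$ for $u\ge0$, and $(R+1)^2\le\mathrm eR^2$. Hence the truncation error at $\zeta=-\rho$ is at most

$$E:=\sum_{k>m}4k\rho^k\le(R+1)^2(m+1)\rho^{m+1}\le R^3\mathrm e^{-m/R}\le\frac\tau{\sqrt r},$$

where the last step uses the choice of $m$.

Let $y=\bar x(\nu)/\sqrt\nu$. By (23), $R^{-1}e\preceq y\preceq R\,e$. From (14) and (16), we can write $x^+=\sqrt{\nu\mu}\,g\hat y$ and $s^+=\sqrt{\nu\mu}\,g^{-1}\hat z$, where

$$\|\hat y-y\|_\infty\le RE,\qquad\|\hat z-y^{-1}\|\le R(\sqrt rE+\|h\|)\le2R\tau.$$

With $\xi:=R^2E\le\frac12$, the first estimate gives $(1-\xi)y\preceq\hat y\preceq(1+\xi)y$. Thus $\hat y\in\Omega$ and $\|\hat y\|_\infty\le\frac32R$.

The eigenvalues of $P(\hat y^{-1/2})y$ lie in $[(1+\xi)^{-1},(1-\xi)^{-1}]$. Those of its inverse $P(\hat y^{1/2})y^{-1}$ therefore lie in $[1-\xi,1+\xi]$. By (13),

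$$\begin{aligned}\delta(x^+,s^+;\nu\mu)&\le\|P(\hat y^{1/2})y^{-1}-e\|+\|\hat y\|_\infty\|\hat z-y^{-1}\|\\&\le\sqrt r\,\xi+3R^2\tau\le4R^2\tau.\qquad\square\end{aligned}$$

The two lemmas combine to give the iteration bound.

**Theorem 3.** *Let $M$ be a $P_*(\kappa)$ operator, let the input be as in Sect. 2.3, and let $\epsilon<r\mu^0$. In exact arithmetic, the algorithm returns a strictly feasible pair with $\langle x,s\rangle\le\epsilon$ after*

$$\Big\lceil\frac{\gamma}{\log R}\log\frac{r\mu^0}\epsilon\Big\rceil$$

*iterations of the main loop. Each iteration uses two factorizations and $m+1$ back-substitutions.*

*In particular, $R=3$ and $\gamma=\frac\pi4\sqrt{(1+4\kappa)r}$ are admissible. They give four initial centering steps, $m=O(\log(r(2+\kappa)))$, and at most*

$$\Big\lceil0.72\sqrt{(1+4\kappa)r}\,\log\frac{r\mu^0}\epsilon\Big\rceil$$

*iterations.*

*Proof.* By Lemma 5, after $j$ initial centering steps we have $(1+2\kappa)\delta\le2^{-2^j}$. So the main loop starts with $\delta\le\tau$.

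Suppose $\delta\le\tau$ at the start of an iteration. By Lemma 6, $\delta\le4R^2\tau$ after the series step and the update of $\mu$. Since $(1+2\kappa)(4R^2\tau)^2=\tau<1$, Lemma 5 applies. The iteration therefore ends at a strictly feasible pair with $\delta\le\tau$ and $\langle x,s\rangle\le r\mu$.

After $k$ iterations, $\mu=R^{-k/\gamma}\mu^0$, which gives the first bound. The second follows from (10), Lemma 1 and $\pi/(4\log3)<0.72$. □

A larger $R$ trades factorizations for back-substitutions. On $\mathbb R^n$ with $n\ge9$, the choice $R=\sqrt n$ divides the coefficient of $\log(r\mu^0/\epsilon)$ by a factor of order $\log n$. An iteration then still costs $O(n^3)$ arithmetic operations, provided that $\log(1+\kappa)=O(\sqrt n)$.

## 5. Examples

**Example 1 (branch points on the boundary of the sector).** On $\mathbb R^n$, $n\ge2$, let

$$M=\begin{bmatrix}0&(1+4\kappa)e^T\\-e&0\end{bmatrix},\qquad q=\begin{bmatrix}-1\\e\end{bmatrix},$$

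where $e\in\mathbb R^{n-1}$ is the all-one vector. Since $z^TMz=-4\kappa\sum_{j\ge2}z_j(Mz)_j$, condition (2) holds. The problem is strictly feasible: take $x_1=\frac12$ and the other coordinates large.

Put $B=1+(1+4\kappa)(n-1)$. On the central path, $x_j=\mu/(1-x_1)$ for $j\ge2$, and

$$x_1^2+(B\mu-1)x_1-\mu=0.$$

The discriminant $B^2\mu^2-2(B-2)\mu+1$ has the simple zeros

$$\mu=B^{-1}\exp\big(\pm2i\arcsin B^{-1/2}\big).$$

These are branch points of $x_1$. Together with Theorem 1 and Lemma 1, this shows that $\sigma^2=B$. It also shows that $2\arcsin B^{-1/2}$ is the exact half-angle for the class of $P_*(\kappa)$-matrices of order $n$, even if only holomorphy is required. For $0<\gamma<\gamma(M)$, the series of $x$ in Corollary 1 has radius of convergence less than one.

**Example 2 (a nonmonotone semidefinite problem).** On symmetric $2\times2$ matrices, let

$$Z=\begin{bmatrix}a&b\\b&c\end{bmatrix},\qquad M(Z)=\begin{bmatrix}a&b\\b&c+3a\end{bmatrix}.$$

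For $Z=\operatorname{diag}(1,-1)$ we have $\langle Z,M(Z)\rangle=-1$. The algebra is simple, so $M$ is not Cartesian $P_*(\kappa)$ for any $\kappa$. We show that it satisfies (5) for some $\kappa$.

For $Z\ne0$, the matrix product $ZM(Z)$ has an eigenvalue with positive real part. Otherwise its trace and determinant would satisfy

$$a^2+2b^2+c^2+3ac\le0,\qquad(ac-b^2)(ac+3a^2-b^2)\ge0.$$

The first inequality forces $ac<0$, and we may normalize $a=1$. The second then gives $b^2\ge c+3$. So the trace is at least $c^2+5c+7>0$, a contradiction.

By compactness, there is $c_0>0$ such that $ZM(Z)$ always has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge c_0\|Z\|^2$. The elements of $G$ are congruences. Hence, for $z=g^{-1}Z$ and $w=M_gz$, the product $zw$ is similar to $ZM(Z)$. A unit eigenvector $u$ of $zw$ for $\lambda$ gives

$$c_0\|Z\|^2\le\operatorname{Re}\big((zu)^*(wu)\big)\le\tfrac14\|z+w\|^2.$$

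Since $\langle z,w\rangle=\langle Z,M(Z)\rangle\ge-\frac12\|Z\|^2$, condition (5) holds with $\kappa=1/(8c_0)$.

**Example 3 (the test problem of [10]).** This matrix has order $50$ and is a direct sum of blocks $[1]$ and blocks of order two. The latter are printed in [10] with lower left entry $+1$, which makes their determinant negative. We use the entry $-1$, so that they are the $P_*(\kappa)$-matrices of Example 1 with $n=2$.

By (9), the constant $\sigma$ of a direct sum is the largest constant of its blocks. Thus $\sigma=\sqrt{2+4\kappa}$, whatever the number of blocks. Table 1 evaluates the formulas of Theorem 3 for $x^0=s^0=e$, $\mu^0=1$, $\epsilon=10^{-4}$, $R=3$ and $\gamma=\gamma(M)$. The last two columns are guaranteed values, not results of experiments. An iteration of [10] solves one linear system, whereas ours uses two factorizations and $m+1$ back-substitutions.

| $\kappa$ | Iterations in [10, Table 1] | Iterations by Theorem 3 | $m$ |
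|---|---|---|---|
| 1 | 1016 | 23 | 41 |
| 10 | 6861 | 61 | 47 |
| 100 | 65318 | 189 | 54 |
| 1000 | 649890 | 594 | 61 |

Table 1: Iteration counts with theoretically justified updates of $\mu$.

## 6. Conclusions and remarks

For a $P_*(\kappa)$ operator on a symmetric cone, the largest scaled speed $\sigma$ of its real central paths and the half-angle $\Theta$ of Theorems 1 and 2 satisfy $\sigma\sin(\Theta/2)=1$. The conformal map of this sector is the Kheirfam–Haghighi function with the exponent $\frac12$ replaced by $\pi/(2\Theta)$. Expanding the path in this variable gives, from a well-centered start, an $O(\sqrt{(1+\kappa)r}\log(r\mu^0/\epsilon))$ iteration bound, with logarithmically many back-substitutions per iteration and with no Cartesian assumption.

The bound is not polynomial in the input length in general, since $\kappa$ can be exponentially large [5]. We have not determined whether the assumption $\mathcal Q=V$ in Theorem 2(ii) can be removed. It would also be of interest to extend Lemma 3 to hyperbolicity cones, whose barriers are likewise holomorphic on a tube.
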